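\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{The Uniqueness Problem for the Maps $det^{S^2}$ and $det^{S^r}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in characteristic zero, Staic's map $det^{S^2}$ is unique up to a constant in every dimension $d$. For this we show that any two partitions of $K_{2d}$ into $d$ spanning trees are connected by $O(d^2\log d)$ triangle involutions. We then show that the uniqueness conjecture for $det^{S^r}$ fails for every $r\geq 6$, in a suitable dimension, and that it becomes true for all $r$ and $d$ if vectors are replaced by sufficiently large blocks of vectors.
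\end{abstract}

\maketitle

\section{Introduction}

The determinant can be defined without a formula: up to a constant, it is the only multilinear function of $d$ vectors in $k^d$ that vanishes when two of the vectors are equal. The combinatorial fact behind this is that any two permutations are connected by transpositions.

The map $det^{S^2}$, introduced by Staic in \cite{sta} and constructed for all $d$ in \cite{exist}, is a multilinear function of vectors $v_{i,j}\in k^d$ placed on the edges of the complete graph $K_{2d}$. It vanishes when the three vectors on some triangle are equal. It was conjectured in \cite{sta} that this property determines the map up to a constant. The question comes up again in \cite{rank}, where these maps serve as the minors that define the $S^2$-rank of a matrix. Lippold, Staic and Stancu \cite{lss} translated it into combinatorics. Permutations are replaced by partitions of $K_{2d}$ into $d$ spanning trees, transpositions are replaced by certain involutions attached to triangles, and the problem is whether these involutions act transitively. The conjecture was proved for $d=2$ in \cite{sta}, for $d=3$ in \cite{lss}, for $d=4$ in \cite{twin}, and recently for $d=5$ in \cite{nf}. The last two papers go through a reformulation called the twin-star hypothesis.

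In this paper we prove the conjecture for every $d$, over fields of characteristic zero (Theorem \ref{thunique}). The proof is an algorithm that connects any two partitions by at most $d(d+1)(4\ln d+26)$ involutions (Theorem \ref{thtrans}). This number is optimal up to a factor of order $\log d$. In particular the twin-star hypothesis holds in every dimension.

The same conjecture was made for the maps $det^{S^r}$, whose vectors are indexed by the $r$-subsets of a set with $rd$ elements (see \cite{ls1}, \cite{ls2} and \cite{equi}). It is true for $r=3$, $d=2$ by \cite{ls1}. We show that it is false in general. For $r\geq 6$ and $d=15$, and also for $r\geq 11$ and $d=2$, the dimension of the space of maps with the required property is exponential in the number of vectors (Corollary \ref{corfalse}). Finally, we prove a version of the conjecture that holds for all $r$ and $d$. If each vector in $k^d$ is replaced by a block of $m$ vectors in $k^{md}$, and $m$ is sufficiently large in terms of $r$ and $d$, then the corresponding map is unique up to a constant (Theorem \ref{thblock}).

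\section{Preliminaries}

\subsection{The $det^{S^r}$ map}
Throughout, $k$ is a field of characteristic zero, $V_d=k^d$ has the standard basis $e_1,\dots,e_d$, and $[n]=\{1,\dots,n\}$. We assume that $r\geq 2$ and $d\geq 2$, since $r=1$ is the case of the usual determinant and $d=1$ is trivial. The \emph{faces} of an $(r+1)$-set are its $r+1$ subsets of size $r$. We write $N=\binom{n}{r}$.

\begin{definition}\label{defD}
We denote by $\D(r,d,n)$ the space of multilinear maps $f:V_d^N\to k$, with arguments $v_\sigma$ indexed by the $r$-subsets $\sigma\subseteq [n]$, such that $f((v_\sigma))=0$ whenever all the faces of some $(r+1)$-subset of $[n]$ carry the same vector.
\end{definition}

The tensors $z^{\otimes (r+1)}$ span the symmetric tensors in $V_d^{\otimes(r+1)}$. So the condition says that $f$ vanishes on every tensor that is symmetric in the factors indexed by the faces of some $(r+1)$-set. These are linear equations defined over $\mathbb{Q}$, and therefore $\dim \D(r,d,n)$ does not depend on $k$.

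Let $\partial\sigma=\sum_\tau[\sigma:\tau]\,\tau$ be the simplicial boundary, where $\tau$ runs over the subsets of $\sigma$ with one element less and $[\sigma:\tau]=\pm1$. The boundaries of the $r$-subsets of $[n]$ span a vector space $Z$ of dimension $\binom{n-1}{r-1}$. When $n=rd$ we have $\dim(V_d\otimes Z)=N$, and we put
\begin{equation}\label{eqdet}
det^{S^r}((v_\sigma))=\bigwedge_\sigma\,(v_\sigma\otimes\partial\sigma)\in\Lambda^N(V_d\otimes Z)\cong k.
\end{equation}
Up to normalization this is the determinant studied in \cite{exist} and \cite{ls2}. It belongs to $\D(r,d,rd)$ because $\partial\partial=0$. It is nonzero by \cite{exist} for $r=2$, and by \cite{cms} for all $r$. The uniqueness conjecture is the statement that $\dim\D(r,d,rd)=1$.

\subsection{Cycle-free partitions}
A \emph{$d$-partition} of $K_{2d}$ is a sequence $\mathcal{P}=(\Gamma_1,\dots,\Gamma_d)$ of graphs on $[2d]$ such that every edge of $K_{2d}$ lies in exactly one of them. It is \emph{cycle-free} if every $\Gamma_i$ is a forest. Since $K_{2d}$ has $d(2d-1)$ edges, every $\Gamma_i$ is then a spanning tree. We write $xy$ for the edge that joins $x$ and $y$.

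\begin{lemma}[\cite{lss}]\label{leminv}
Let $\mathcal{P}$ be a cycle-free $d$-partition of $K_{2d}$, and let $x,y,z$ be distinct vertices. There is exactly one cycle-free $d$-partition $\mathcal{P}^{(x,y,z)}\neq\mathcal{P}$ that agrees with $\mathcal{P}$ outside the edges $xy$, $xz$, $yz$.
\end{lemma}

The map $\mathcal{P}\mapsto\mathcal{P}^{(x,y,z)}$ is called a \emph{triangle involution}. It does not change the number of edges that each tree has in the triangle. We will use two immediate consequences.
\begin{enumerate}
\item[(a)] If two edges with a common vertex lie in different trees, and exchanging them produces two trees, then this exchange is a triangle involution.
\item[(b)] If $xy$ and $xz$ lie in the same tree, then the involution $(x,y,z)$ exchanges one of them with $yz$.
\end{enumerate}

The \emph{twin-star} is the tree on $2d$ vertices that has two adjacent vertices of degree $d$, called its centers. The twin-star hypothesis of \cite{twin} asserts that every cycle-free $d$-partition can be changed by triangle involutions into one that contains a twin-star.

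\section{Pivots and Shortcuts}

In this section we show how to increase the degree of a prescribed vertex in $\Gamma_1$. We have to do this for both centers of a twin-star, the second time without losing what was gained the first time. So we work with a cycle-free $d$-partition in either of the following two settings.
\begin{enumerate}
\item[(I)] $W=[2d]$.
\item[(II)] $W=[2d]\setminus\{v\}$, where $v$ is a leaf of each of $\Gamma_2,\dots,\Gamma_d$.
\end{enumerate}
In both settings $F$ is the restriction of $\Gamma_1$ to $W$, and $T_i$ is the restriction of $\Gamma_i$ to $W$ for $2\leq i\leq d$. Each $T_i$ is a spanning tree on $W$. In setting (II) the vertex $v$ has degree $d$ in $\Gamma_1$, so $F$ is a forest with $d-1$ edges, and each component of $F$ is joined to $v$ by exactly one edge of $\Gamma_1$.

\begin{definition}
\begin{enumerate}
\item Let $xa\in F$ and $xb\in T_i$. Assume that $F-xa+xb$ is a forest and that $T_i-xb+xa$ is a tree. The \emph{pivot} $xa\to xb$ replaces $F$ and $T_i$ by these two graphs, and leaves the other $T_j$ unchanged.
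\item Let $xa$ and $xq$ be two edges of $F$. The involution $(x,a,q)$ is called a \emph{shortcut} at $x$.
\end{enumerate}
\end{definition}

By (b), a shortcut at $x$ lowers $\deg_F(x)$ by one. It changes only edges inside $W$, so it preserves the setting.

\begin{lemma}\label{lempivot}
Every pivot can be realized by at most two triangle involutions that preserve the setting.
\end{lemma}
\begin{proof}
In setting (I) this follows from (a). In setting (II), let $vc$ be the edge of $\Gamma_1$ that joins $v$ to the component of $F$ containing $xa$. If $c\neq a$ we first exchange $vc$ with $va$. This is allowed by (a), because $v$ is a leaf of the tree that contains $va$, and it does not change $F$ or any $T_j$. Now the component of $x$ in $\Gamma_1-xa$ is the same as its component in $F-xa$, and so it does not contain $b$. Hence $\Gamma_1-xa+xb$ is a tree, and we can exchange $xa$ with $xb$.
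\end{proof}

Let $w$ be a leaf of $F$, with neighbor $a$. For $2\leq i\leq d$ let $b_i$ be the vertex that follows $w$ on the path from $w$ to $a$ in $T_i$. Then $wa\to wb_i$ is a pivot for every $i$. The graphs $F,T_2,\dots,T_d$ are edge-disjoint, so
\begin{equation}\label{eqdest}
\text{the $d$ vertices } a,b_2,\dots,b_d \text{ are distinct.}
\end{equation}
The fact that a leaf can be moved to at least $d-1$ other places also appears in \cite[Corollary 2.6]{nf}.

For $u\in W$ we define the \emph{excess} of $u$ as
$$\varepsilon(u)=\sum_{i=2}^d(\deg_{T_i}(u)-1)=|W|-d-\deg_F(u).$$
In both settings $0\leq\varepsilon(u)\leq d-1$.

\begin{lemma}\label{lemexcess}
If $u\in W$ has excess $\varepsilon\geq1$, then its excess can be reduced to $\varepsilon-1$ by at most $8+2d/\varepsilon$ triangle involutions that preserve the setting.
\end{lemma}
\begin{proof}
The forest $T_j-u$ has $\deg_{T_j}(u)$ components and at most $2d-1$ vertices, so at most one of its components has $d$ or more vertices. Hence there are at least $\varepsilon$ vertices $x$ with the following property:
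\begin{equation}\label{eqsmall}
ux\in T_j \text{ for some $j$, and the component $B$ of $x$ in $T_j-u$ has at most $d-1$ vertices.}
\end{equation}
The sum of $\deg_{\Gamma_1}(x)-1$ over all vertices is $2d-2$, so we can choose such an $x$ with $\deg_F(x)-1\leq 2d/\varepsilon$. We fix $x$ and $j$. We will use at most four pivots and at most $2d/\varepsilon$ shortcuts. Only the last operation will involve an edge at $u$, and it will add this edge to $F$. By Lemma \ref{lempivot} this is enough.

\emph{Step 1. We may assume that $x$ is not isolated in $F$.} Suppose that it is isolated. Then we are in setting (II), and $\deg_F(u)=d-1-\varepsilon$ is smaller than the number of edges of $F$. So $F$ has a leaf $w\neq u$ whose neighbor $a$ is not $u$. Take $b_2,\dots,b_d$ as in \eqref{eqdest}. If some $b_i$ is $u$, the pivot $wa\to wu$ finishes the proof. If some $b_i$ is $x$, we apply the pivot $wa\to wx$.

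Assume that neither happens. Call a vertex \emph{bad} if it follows $x$ on the path from $x$ to $w$ in one of $T_2,\dots,T_d$. There are $d-1$ bad vertices, and $w$ is one of them because $xw\notin F$. So at most $d-2$ of the vertices in \eqref{eqdest} are bad, and we can choose among them a vertex $p\neq b_j$ that is not bad. Let $T_l$ be the tree that contains $px$. If $p=a$ we do nothing for the moment, and if $p=b_i$ we apply the pivot $wa\to wp$. Among the trees it changes only $T_i$. Here $i\neq j$, and also $i\neq l$, since otherwise $x,p,w$ would have been a path in $T_l$ and $p$ would be bad. In both cases we now have $pw\in F$. Since $p$ is not bad, $w$ lies in the component of $x$ in $T_l-px$, and so $T_l-px+pw$ is a tree. Since $x$ is isolated, $F-pw+px$ is a forest. We apply the pivot $pw\to px$.

After at most two pivots, $x$ has become a leaf of $F$. The tree $T_j$ could be changed only by the last pivot. In that case a branch hanging from $x$ inside $B$ was cut off and attached to a vertex other than $u$. This cannot enlarge $B$, so \eqref{eqsmall} still holds.

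\emph{Step 2. We move the edge $ux$ into $F$.} If $F$ contains a path from $x$ to $u$, let $a$ be the vertex that follows $x$ on it. Otherwise let $a$ be any neighbor of $x$ in $F$. Notice that $u$ is not a neighbor of $x$ in $F$. There are three cases.

If $a\notin B$, then $T_j-xu+xa$ is a tree, and $F-xa+xu$ is a forest by the choice of $a$. The pivot $xa\to xu$ finishes the proof.

If $a\in B$ and $x$ has another neighbor $q$ in $F$, we apply the shortcut $(x,a,q)$. It changes $T_j$ only if $aq\in T_j$. In that case $x,a,q$ all lie in $B$, and the vertex set of $B$ stays the same. So \eqref{eqsmall} still holds, $\deg_F(x)$ has dropped by one, and we start Step 2 again. This happens at most $2d/\varepsilon$ times.

Finally, suppose that $a\in B$ and that $x$ is a leaf of $F$. We use \eqref{eqdest} for the leaf $x$. Since $B$ has at most $d-1$ vertices, some $b_i$ lies outside $B$. We have $i\neq j$, because the path from $x$ to $a$ in $T_j$ stays in $B$. It follows that $b_i\neq u$. The pivot $xa\to xb_i$ does not change $T_j$, and it brings us to the first case.
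\end{proof}

\section{Main Result}

In this section we prove that the triangle involutions act transitively, and we deduce the uniqueness of $det^{S^2}$. The idea of removing a twin-star in order to do induction on $d$ comes from \cite{twin}.

\begin{lemma}\label{lemtwin}
Let $u\neq v$ be vertices of $K_{2d}$. Every cycle-free $d$-partition can be changed, by at most $4d\ln d+20d$ triangle involutions, into one in which $\Gamma_1$ is a twin-star with centers $u$ and $v$. In particular the twin-star hypothesis holds for every $d$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lemexcess} to $v$ in setting (I) until its excess is zero. Then $v$ is a leaf of $\Gamma_2,\dots,\Gamma_d$, so we can pass to setting (II) and apply the lemma to $u$ until its excess is zero. Now $\deg_F(u)=d-1$, which means that all the edges of $F$ contain $u$. Let $vc$ be the edge of $\Gamma_1$ that joins $v$ to the component of $u$ in $F$. If $c\neq u$ we exchange $vc$ with $vu$, as in Lemma \ref{lempivot}. After this $u$ and $v$ are adjacent and have degree $d$ in $\Gamma_1$. The number of involutions used is at most
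\[
1+2\sum_{\varepsilon=1}^{d-1}\Big(8+\frac{2d}{\varepsilon}\Big)\leq 16d+4d(1+\ln d).\qedhere
\]
\end{proof}

\begin{theorem}\label{thtrans}
Any two cycle-free $d$-partitions of $K_{2d}$ are connected by a sequence of at most $d(d+1)(4\ln d+26)$ triangle involutions. Some pairs require at least $d(2d-1)/3$ involutions.
\end{theorem}
\begin{proof}
We bring every cycle-free partition to one fixed partition. First we apply Lemma \ref{lemtwin} with $u=2d-1$ and $v=2d$. Then $u$ and $v$ are leaves of $\Gamma_2,\dots,\Gamma_d$. For every $z\in[2d-2]$ exactly one of the edges $zu$, $zv$ is not in $\Gamma_1$. We give $z$ the label $(i,u)$ if $zu\in\Gamma_i$ with $i\geq 2$, and the label $(i,v)$ if $zv\in\Gamma_i$ with $i\geq2$. This is a bijection from $[2d-2]$ to $\{2,\dots,d\}\times\{u,v\}$, and it determines the partition on all the edges at $u$ and $v$.

Any two labels can be interchanged by at most three exchanges of type (a). If $z$ and $z'$ have labels $(i,u)$ and $(l,u)$, we exchange $uz$ with $uz'$, and similarly for $v$. If $z$ has label $(i,u)$ and $z'$ has label $(l,v)$, we exchange $vu$ with $vz'$, then $uz'$ with $uz$, and then $vz$ with $vu$. Indeed, on these four vertices $\Gamma_1$ is successively the path
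$$z',u,v,z;\qquad u,z',v,z;\qquad z',v,z,u;\qquad z',v,u,z.$$
In the other trees $v$ is always a leaf, and $u$ is always a leaf once $v$ is deleted, so they remain trees. Therefore at most $6d$ further involutions bring the labels to a fixed order.

Deleting $u$ and $v$ from $\Gamma_2,\dots,\Gamma_d$ gives a cycle-free $(d-1)$-partition of $K_{2d-2}$. By Lemma \ref{leminv}, its triangle involutions are also triangle involutions of the original partition. We continue with this smaller partition, and so on, until only $K_2$ is left. In total we use at most
$$\sum_{s=2}^d(4s\ln s+26s)\leq\frac{d(d+1)}{2}(4\ln d+26)$$
involutions, which proves the first statement.

For the second statement, notice that $(\Gamma_1,\dots,\Gamma_d)$ and $(\Gamma_2,\dots,\Gamma_d,\Gamma_1)$ differ on all $d(2d-1)$ edges, while an involution changes at most three.
\end{proof}

The passage from transitivity to uniqueness is due to \cite{lss}. It is short, so we include it.

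\begin{theorem}\label{thunique}
Let $f:V_d^{d(2d-1)}\to k$ be a multilinear map such that $f((v_{i,j})_{1\leq i<j\leq 2d})=0$ whenever $v_{x,y}=v_{x,z}=v_{y,z}$ for some $x<y<z$. Then $f$ is a constant multiple of $det^{S^2}$.
\end{theorem}
\begin{proof}
For a $d$-partition $\mathcal{P}$, let $f(\mathcal{P})$ be the value of $f$ when all the edges of $\Gamma_i$ carry the vector $e_i$, for every $i$. These values determine $f$. Since $f$ vanishes on tensors that are symmetric on a triangle, the sum of the values of $f$ over the distinct rearrangements of $\mathcal{P}$ on any triangle is zero.

We claim that $f(\mathcal{P})=0$ if some $\Gamma_i$ contains a cycle $x_1,\dots,x_\ell$. This is clear for $\ell=3$, and we use induction on $\ell$. If $\ell>3$ we may assume that $x_1x_3\notin\Gamma_i$. In each of the two other rearrangements on the triangle $x_1,x_2,x_3$, the $i$-th graph contains the shorter cycle $x_1,x_3,\dots,x_\ell$. So $f$ vanishes on both, and the claim follows.

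By Lemma \ref{leminv} we now have $f(\mathcal{P}^{(x,y,z)})=-f(\mathcal{P})$ for every cycle-free $\mathcal{P}$. By Theorem \ref{thtrans}, $f$ is determined by its value on a single cycle-free partition. Since $det^{S^2}\neq 0$, the theorem follows.
\end{proof}

\begin{example}
Take $d=3$, and let $\Gamma_1$, $\Gamma_2$, $\Gamma_3$ be the paths
$$1,2,6,3,5,4;\qquad 2,3,1,4,6,5;\qquad 3,4,2,5,1,6.$$
The vertex $v=6$ has excess $1$, and $B=\{5\}$ is a component of $\Gamma_2-6$. The pivot $53\to56$ gives $\Gamma_1=\{12,26,36,56,45\}$. In setting (II) the vertex $u=5$ has excess $1$, and $B=\{1\}$ is a component of $T_3-5$. The pivot $12\to15$ gives the twin-star $\Gamma_1=\{15,45,56,26,36\}$.
\end{example}

\begin{remark}
The general definition of the $S^2$-rank proposed in \cite{rank} uses, for every $q$, a nonzero element of $\D(2,q,2q)$ to evaluate the $q$-minors. By Theorem \ref{thunique} the vanishing of these minors does not depend on the elements that are chosen.
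\end{remark}

\section{Counterexamples for Large $r$}

In this section we show that for large $r$ the conditions in Definition \ref{defD} are too weak to determine $det^{S^r}$. The argument is a form of the Lov\'asz local lemma for subspaces, which is due to Ambainis, Kempe and Sattath \cite{aks} (see also \cite{smlm}). We prove the version that we need.

\begin{theorem}\label{thmany}
Let $n\geq r+2$, and assume that
\begin{equation}\label{eqlll}
(n-r-1)\,\frac{\binom{d+r}{r+1}}{d^{\,r+1}}\leq\frac{r^r}{(r+1)^{r+1}}.
\end{equation}
Then $\dim\D(r,d,n)\geq\left(\frac{r-1}{r+1}\,d\right)^{N}$.
\end{theorem}
\begin{proof}
Put $t=n-r$, $\theta=\frac{r}{r+1}$ and $\pi=\binom{d+r}{r+1}/d^{\,r+1}$. Every $r$-subset of $[n]$ lies in $t$ subsets of size $r+1$, and \eqref{eqlll} says that $(t-1)\pi\theta^{-r}\leq\frac1{r+1}$. For a family $S$ of $(r+1)$-subsets, let $\D(S)$ be the space of multilinear maps that satisfy the vanishing condition for all $c\in S$, and let $z(S)=\dim \D(S)$. For an $r$-subset $\sigma$, let $S^\sigma$ consist of the members of $S$ that do not contain $\sigma$. We claim that if $\sigma$ lies in exactly $h$ members of $S$, then
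\begin{equation}\label{eqind}
z(S)\geq(1-h\pi\theta^{-r})\,z(S^\sigma).
\end{equation}
Notice that for $h\leq t-1$ this gives $z(S)\geq\theta z(S^\sigma)$.

We use induction on $|S|$. There is nothing to prove if $h=0$. Take $c\in S$ with $\sigma\subset c$, and let $S_c\subseteq S^\sigma$ consist of the members of $S$ that contain no face of $c$. The conditions that define $\D(S_c)$ do not involve the faces of $c$. So $\D(S_c)$ is the tensor product of $(V_d^{\otimes(r+1)})^*$ with a space of maps in the other variables, and the condition for $c$ defines in it a subspace of codimension $\pi z(S_c)$. Since $\D(S^\sigma)\subseteq\D(S_c)$, the same condition has codimension at most $\pi z(S_c)$ in $\D(S^\sigma)$.

We pass from $S^\sigma$ to $S_c$ in $r$ steps, each time removing the members that contain one of the other faces of $c$. Because $c\notin S^\sigma$, at most $t-1$ members are removed at each step. By induction $z(S^\sigma)\geq\theta^rz(S_c)$. Adding the codimensions over the $h$ choices of $c$ gives \eqref{eqind}.

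We always have $h\leq t\leq2(t-1)$, so \eqref{eqind} gives $z(S)\geq\frac{r-1}{r+1}z(S^\sigma)$ for all $S$ and $\sigma$. We start with the family of all $(r+1)$-subsets, apply this once for each $\sigma$, and use $z(\emptyset)=d^N$.
\end{proof}

\begin{corollary}\label{corfalse}
We have $\dim\D(r,d,rd)\geq(5d/7)^{\binom{rd}{r}}>1$, and so the uniqueness conjecture is false, in each of the following cases:
\begin{enumerate}
\item $d=15$ and $r\geq6$;
\item $d=2$ and $r\geq11$;
\item $d\geq2$ is arbitrary and $r$ is sufficiently large in terms of $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $n=rd$ the condition \eqref{eqlll} reads $H(r,d)\leq1$, where
$$H(r,d)=\big(r(d-1)-1\big)\cdot\frac{\binom{d+r}{r+1}}{d^{\,r+1}}\cdot\frac{(r+1)^{r+1}}{r^r}.$$
We have
$$H(6,15)=\frac{83\cdot116280\cdot7^7}{15^7\cdot6^6}=0.997\ldots,\qquad H(11,2)=\frac{10\cdot13\cdot12^{12}}{2^{12}\cdot11^{11}}=0.991\ldots$$
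When $r\geq6$ is replaced by $r+1$, the three factors of $H(r,d)$ are multiplied by at most $\frac65$, $\frac9{16}$ and $\frac54$, respectively. So $H(r+1,d)\leq\frac{27}{32}H(r,d)$ for $r\geq 6$, and all three statements follow.
\end{proof}

\begin{remark}
For fixed $d$, condition \eqref{eqlll} allows $n$ to grow exponentially with $r$. So for large $r$ the space $\D(r,d,n)$ stays nonzero far beyond $n=rd$.
\end{remark}

\section{Block Matrices}

In this section we show that both the value $n=rd$ and the map $det^{S^r}$ are nevertheless determined by the vanishing property, once we allow blocks of vectors.

\begin{definition}
Let $m\geq1$. We denote by $\D_m(r,d,n)$ the space of multilinear maps $f:(\Lambda^mV_{md})^N\to k$, with arguments $\omega_\sigma$ indexed by the $r$-subsets of $[n]$, that have the following property: $f((\omega_\sigma))=0$ whenever there are an $(r+1)$-subset $c$ and a vector $z\in V_{md}$ such that $\omega_\sigma\in z\wedge\Lambda^{m-1}V_{md}$ for all faces $\sigma$ of $c$.
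\end{definition}

In other words, each $\sigma$ carries an $m$-dimensional subspace, and $f$ has to vanish when the subspaces on the faces of some $(r+1)$-set have a common nonzero vector. Clearly $\D_1(r,d,n)=\D(r,d,n)$. For $n=rd$ and $\omega_\sigma=v_\sigma^1\wedge\dots\wedge v_\sigma^m$, we extend \eqref{eqdet} by
$$det^{S^r}_m((\omega_\sigma))=\bigwedge_\sigma\bigwedge_{i=1}^m(v^i_\sigma\otimes\partial\sigma)\in\Lambda^{mN}(V_{md}\otimes Z)\cong k.$$
This map lies in $\D_m(r,d,rd)$. If $v_\sigma^i$ belongs to the $i$-th summand of $V_{md}=V_d^{\oplus m}$ for all $\sigma$ and $i$, then
\begin{equation}\label{eqprod}
det^{S^r}_m((\omega_\sigma))=\pm\prod_{i=1}^m det^{S^r}((v^i_\sigma)),
\end{equation}
so $det^{S^r}_m\neq0$. As before, $\dim\D_m(r,d,n)$ does not depend on $k$, and from now on we take $k=\C$.

We need two lemmas about configurations of vectors. The first one combines the normalization of Barthe \cite{ba} and Forster \cite{fo} with a trace estimate of the kind used for design matrices in \cite{bdwy} and \cite{dsw}.

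\begin{lemma}\label{lemframe}
Let $w_\sigma$ be complex vectors indexed by the $r$-subsets of $[n]$, with span $U$. Assume that
\begin{enumerate}
\item for every $(r+1)$-set, the vectors on its faces are linearly dependent;
\item for some $m\geq1$ there are families $S_1,\dots,S_{md}$ of $r$-subsets, each indexing linearly independent vectors, such that every $\sigma$ lies in exactly $m$ of them.
\end{enumerate}
Then $n\leq rd$. If $n=rd$, then $\dim U=\binom{n-1}{r-1}$, and any $r$ faces of an $(r+1)$-set carry linearly independent vectors.
\end{lemma}
\begin{proof}
Extend each $S_j$ to a family $S_j'$ that indexes a basis of $U$. Let $\gamma_\sigma$ be the proportion of the families $S'_j$ that contain $\sigma$, so that $1/d\leq\gamma_\sigma\leq1$. Write the $w_\sigma$ as columns in some basis of $U$, and for $y\in\mathbb{R}^N$ put
$$Q(y)=\sum_\sigma e^{y_\sigma}w_\sigma w_\sigma^*,\qquad\varphi(y)=\ln\det Q(y)-\sum_\sigma\gamma_\sigma y_\sigma.$$
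By the Cauchy--Binet formula, $\ln\det Q(y)-\sum_{\sigma\in S_j'}y_\sigma$ is bounded below for every $j$. Taking the average over $j$ shows that $\varphi$ is bounded below. Hence there is a sequence of points $y$ along which the gradient of $\varphi$ tends to zero. The vectors $w'_\sigma=e^{y_\sigma/2}Q(y)^{-1/2}w_\sigma$ satisfy $\sum w'_\sigma(w'_\sigma)^*=\mathrm{Id}$ and $\partial\varphi/\partial y_\sigma=\|w'_\sigma\|^2-\gamma_\sigma$. Along a subsequence, $w'_\sigma$ tends to $\sqrt{\gamma_\sigma}\,u_\sigma$, where the $u_\sigma$ are unit vectors with $\sum\gamma_\sigma u_\sigma u_\sigma^*=\mathrm{Id}$. Every family that is linearly dependent for the $w_\sigma$ is also linearly dependent for the $u_\sigma$.

The matrix $A=\sum u_\sigma u_\sigma^*$ has trace $N$ and eigenvalues in $[1,d]$, so $\operatorname{tr}A^2\leq dN$. On the other hand, the Gram matrix $G_c$ of the $u_\sigma$ on the faces of an $(r+1)$-set $c$ has trace $r+1$ and rank at most $r$. So $\operatorname{tr}G_c^2\geq(r+1)^2/r$, and the squared moduli of its off-diagonal entries add up to at least $(r+1)/r$. Two distinct $r$-sets are faces of at most one $c$. Therefore
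$$dN\geq\operatorname{tr}A^2=\sum_{\sigma,\sigma'}|\langle u_\sigma,u_{\sigma'}\rangle|^2\geq N+\frac{r+1}{r}\binom{n}{r+1}=\frac nrN,$$
which gives $n\leq rd$.

If $n=rd$, all these inequalities are equalities. Then $A=d\cdot \mathrm{Id}$, so $\dim U=N/d=\binom{n-1}{r-1}$. Also each $G_c$ has $r$ equal nonzero eigenvalues, so $G_c=\frac{r+1}{r}(\mathrm{Id}-\xi\xi^*)$ for a unit vector $\xi$ that spans its kernel. The diagonal entries of $G_c$ are equal to $1$, so no coordinate of $\xi$ is zero. Hence any $r$ faces of $c$ are independent for the $u_\sigma$, and so also for the $w_\sigma$.
\end{proof}

The second lemma says that such a configuration is the one given by $\partial$, and that it has no infinitesimal deformations.

\begin{lemma}\label{lemrigid}
Let $n\geq r+2$, let $R$ be a commutative local $\C$-algebra with residue field $\C$, and let $w_\sigma\in R^N$. Assume that for every $(r+1)$-set $c$ the exterior product of the vectors on the faces of $c$ is zero. Assume also that, modulo the maximal ideal, any $r$ faces of any $c$ carry independent vectors, and all the $w_\sigma$ together span a space of dimension $\binom{n-1}{r-1}$. Then there are units $x_\sigma\in R$ and a $\C$-linear map $g:Z\to R^N$ such that $w_\sigma=x_\sigma\, g(\partial\sigma)$ for all $\sigma$.
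\end{lemma}
\begin{proof}
By Cramer's rule, the vectors on the faces of any $(r+1)$-set satisfy a linear relation whose coefficients are units. Until the last paragraph of the proof, $\tau$, $\sigma$ and $c$ denote subsets of $[n-1]$ of sizes $r-1$, $r$ and $r+1$. The relations for $\sigma\cup\{n\}$ and for $c$ can be written as
$$w_\sigma=\sum_{\tau\subset\sigma}[\sigma:\tau]\,a_{\sigma\tau}\,w_{\tau\cup\{n\}},\qquad\sum_{\sigma\subset c}[c:\sigma]\,b_{c\sigma}\,w_\sigma=0,$$
with units $a_{\sigma\tau}$ and $b_{c\sigma}$. The $\binom{n-1}{r-1}$ vectors $w_{\tau\cup\{n\}}$ span all the others. So they are independent modulo the maximal ideal, and hence over $R$. Substituting the first relation in the second, we get
\begin{equation}\label{eqflat}
b_{c\sigma}a_{\sigma\tau}=b_{c\sigma'}a_{\sigma'\tau},
\end{equation}
where $\sigma$ and $\sigma'$ are the two $r$-sets between $\tau$ and $c$.

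Call $\tau$ and $\tau'$ adjacent if $\sigma=\tau\cup\tau'$ has $r$ elements, and in that case put $h(\tau,\tau')=a_{\sigma\tau}/a_{\sigma\tau'}$. Three pairwise adjacent sets lie in a common $c$, so \eqref{eqflat} shows that they satisfy $h(\tau,\tau')h(\tau',\tau'')=h(\tau,\tau'')$. We claim that there are units $y_\tau$ with $h(\tau,\tau')=y_\tau/y_{\tau'}$ for all adjacent pairs (compare the homotopy theorem of \cite{ma}).

Fix $\tau_0$, put $y_{\tau_0}=1$, and call $|\tau\setminus\tau_0|$ the level of $\tau$. Assume that the $y_\tau$ have been constructed on the levels below $\ell\geq1$, and let $\tau$ have level $\ell$. Its lower neighbors are the sets $\tau'=\tau-i+j$ with $i\in\tau\setminus\tau_0$ and $j\in\tau_0\setminus\tau$. Two of them with the same $i$, or with the same $j$, are adjacent. It follows that $y_\tau=h(\tau,\tau')y_{\tau'}$ does not depend on the choice of $\tau'$. Next, two adjacent sets $\tau$ and $\tau-i+j$ of level $\ell$ have a common lower neighbor. If $i,j\notin\tau_0$ we take $\tau-i+l$ with $l\in\tau_0\setminus\tau$, and if $i,j\in\tau_0$ we take $\tau-l+j$ with $l\in\tau\setminus\tau_0$. So the required identity holds for these pairs too, and the claim is proved.

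Thus $x_\sigma=a_{\sigma\tau}/y_\tau$ does not depend on $\tau\subset\sigma$. Define $g$ on chains by $g(\tau)=y_\tau w_{\tau\cup\{n\}}$, and by zero on the $(r-1)$-sets that contain $n$. Then $w_\sigma=x_\sigma g(\partial\sigma)$ for $\sigma\subseteq[n-1]$, and $w_{\tau\cup\{n\}}=\pm y_\tau^{-1}g(\partial(\tau\cup\{n\}))$.
\end{proof}

\begin{theorem}\label{thblock}
Let $r,d\geq2$ and $n\geq rd$. There exists $m_0=m_0(r,d,n)$ such that for all $m\geq m_0$ the following hold.
\begin{enumerate}
\item If $n=rd$, then $\D_m(r,d,n)$ is spanned by $det^{S^r}_m$.
\item If $n>rd$, then $\D_m(r,d,n)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Schur--Weyl duality, the Cauchy formula, and the description of highest weight vectors by minors, for which we refer to \cite{fu}. We write $\mathbb{S}_\lambda$ for the Schur functor of a partition $\lambda$, and $\lambda'$ for the conjugate partition.

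Let $P$ be the polynomial ring in the entries of an $N\times N$ matrix whose columns $w_\sigma$ are indexed by the $r$-subsets of $[n]$. The group $GL_N$ acts on $P$ through the rows. Let $I$ be the ideal generated by the $(r+1)\times(r+1)$ minors whose columns are the faces of an $(r+1)$-set. A subscript $m$ will denote the part that has degree $m$ in every column.

\emph{Step 1. We express $\D_m(r,d,n)$ in terms of $P/I$.} Consider $mN$ tensor positions, $m$ for each $\sigma$. Let $H$ be the group of permutations that preserve each of these $N$ groups of positions. For every $(r+1)$-set $c$ choose one position for each face of $c$, and let $K_c$ be the symmetric group on these $r+1$ positions. For a subgroup $K$, let $s_K$ and $a_K$ be its symmetrizer and antisymmetrizer, acting on the right. By definition, $\D_m(r,d,n)$ is dual to
$$V_{md}^{\otimes mN}a_H\Big/\sum_cV_{md}^{\otimes mN}s_{K_c}a_H,\qquad\text{while}\qquad P_m/I_m\cong(\C^N)^{\otimes mN}s_H\Big/\sum_c(\C^N)^{\otimes mN}a_{K_c}s_H.$$
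For a partition $\lambda$ of $mN$ with Specht module $[\lambda]$, put $M_\lambda=[\lambda]s_H/\sum_c[\lambda]a_{K_c}s_H$. By Young's rule $M_\lambda=0$ if $\lambda$ has more than $N$ parts. Tensoring with the sign representation interchanges $[\lambda]$ with $[\lambda']$, and symmetrizers with antisymmetrizers. So Schur--Weyl duality gives
\begin{equation}\label{eqsw}
P_m/I_m\cong\bigoplus_\lambda \mathbb{S}_\lambda(\C^N)\otimes M_\lambda,\qquad \D_m(r,d,n)^*\cong\bigoplus_{\lambda_1\leq md}\mathbb{S}_{\lambda'}(V_{md})\otimes M_\lambda.
\end{equation}

\emph{Step 2. We compare $I$ with a simpler ideal.} If $n>rd$ put $J=P$. If $n=rd$, let $J$ be the ideal of polynomials that vanish under the substitution $w_\sigma=x_\sigma g(\partial\sigma)$, where the $x_\sigma$ and the entries of $g:Z\to\C^N$ are indeterminates. In both cases $J$ contains $I$, is homogeneous in each column, and is stable under $GL_N$. We claim that for large $m$ the module $J_m/I_m$ has no component $\mathbb{S}_\lambda(\C^N)$ with $\lambda_1\leq md$.

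For a family $S$ of columns, let $\Delta_S$ be the minor on these columns and the first $|S|$ rows, with $\Delta_\emptyset=1$. The highest weight vectors of $P$ are spanned by products of these minors, and the weight $\lambda$ of such a product has $\lambda_1$ equal to the number of factors with $S\neq\emptyset$. So the span $\mathcal{B}_m$ of the highest weight vectors in $P_m$ with $\lambda_1\leq md$ is spanned by the products
\begin{equation}\label{eqb}
b=\Delta_{S_1}\cdots\Delta_{S_{md}},\qquad\text{where every $\sigma$ lies in exactly $m$ of the $S_j$.}
\end{equation}
By Gordan's lemma, the graded algebra $\mathcal{B}=\bigoplus_m\mathcal{B}_m$ is generated by finitely many such products with $m\geq1$. Hence $(\mathcal{B}\cap J)/(\mathcal{B}\cap I)$ is a finitely generated graded $\mathcal{B}$-module, and the claim says that it has finite dimension. For this it is enough to show that each generator $b$ acts nilpotently on it. This will follow if $I$ and $J$ have the same localization at every point $w$ with $b(w)\neq0$.

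This is clear if $I$ does not vanish at $w$. If it does, then by \eqref{eqb} the columns of $w$ satisfy both assumptions of Lemma \ref{lemframe}. So $n=rd$, and we can apply Lemma \ref{lemrigid} to the local ring $R$ of $P/I$ at $w$ and to the images of the columns in $R^N$. It shows that every element of $J$ is zero in $R$. This proves the claim.

\emph{Step 3. We count the components.} Let $m$ be large. By \eqref{eqsw} and Step 2, for $\lambda_1\leq md$ the dimension of $M_\lambda$ is the multiplicity of $\mathbb{S}_\lambda(\C^N)$ in $P_m/J_m$. If $n>rd$ it is zero, which proves (2).

If $n=rd$, the substitution $w_\sigma=g(\partial\sigma)$ embeds $P_m/J_m$ in the ring of polynomials in the entries of $g$. By the Cauchy formula this ring is $\bigoplus_\lambda \mathbb{S}_\lambda(\C^N)\otimes \mathbb{S}_\lambda(Z)$. So only partitions with at most $\dim Z=N/d$ parts occur. Among these, the only partition of $mN$ with $\lambda_1\leq md$ is the rectangle with $N/d$ parts equal to $md$. For this partition both $\mathbb{S}_\lambda(Z)$ and $\mathbb{S}_{\lambda'}(V_{md})$ have dimension one. By \eqref{eqsw} we get $\dim\D_m(r,d,rd)\leq1$, and (1) follows because $det^{S^r}_m\neq0$.
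\end{proof}

\begin{remark}
Theorem \ref{thblock} singles out $det^{S^r}$ among the many maps from Corollary \ref{corfalse}. A map $f\in\D(r,d,rd)$ is a multiple of $det^{S^r}$ if and only if, for every $m$, some element of $\D_m(r,d,rd)$ takes the value $\prod_{i=1}^m f((v^i_\sigma))$ on the block diagonal arguments used in \eqref{eqprod}. Indeed, for large $m$ such an element is a multiple of $det^{S^r}_m$, so $f^{\otimes m}$ is a multiple of $(det^{S^r})^{\otimes m}$. The converse is \eqref{eqprod}.
\end{remark}

\begin{remark}
Several cases remain open. For $m=1$ our results do not decide uniqueness when $r\in\{3,4,5\}$, or when $r\geq 6$ is fixed and $d$ is large. The proof of Theorem \ref{thblock} gives no explicit value for $m_0$. It would also be interesting to know whether the factor $\ln d$ in Theorem \ref{thtrans} can be removed.
\end{remark}

\end{document}
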